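\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Limited Power of Extra Mobile Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-Mobile Server Problem of Feldkord, Knollmann, Malatyali and Meyer auf der Heide, servers of speed $m_s$ and weight $D$ answer requests which travel through Euclidean space at speed at most $m_c$.
They ask whether randomization can make the competitive ratio polylogarithmic in the number of servers.
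We show that it cannot once the requests are faster than the online servers by a constant factor.
This holds even if the online algorithm has polynomially many more servers than the optimum and the requests stay in a cube of sufficiently large polynomial size.

We also determine how much the extra servers achieve.
Let $k>h$ online servers of speed $(1+\delta)m_s$ compete against $h$ offline servers in dimension $d$, and put $\rho=m_c/m_s$.
Up to factors polylogarithmic in the size of the cube, the best randomized competitive ratio is
\[
(h\rho)^{d/(d+1)}+\frac{h\rho}{(k-h)^{1/d}}.
\]
Here $d$ and $\delta>0$ are fixed, $h$ is large, the cube has side at least $2(kD\rho)^{12}m_s$, and $\rho\le h^d$.
We further need $\rho\ge1+\delta+\varepsilon$ for a fixed $\varepsilon>0$ on the line, and $\rho\ge\log^2h$ for $d\ge2$.
For $d\ge2$ and a large constant $\rho$, the lower bound loses $O(1/\sqrt\rho)$ in the exponent.
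The lower bounds are self-contained.
The upper bound uses the $O(\log^2h)$-competitive $h$-Server algorithm of a recent preprint as a black box, and its additive constant depends on the cube.
\end{abstract}

\section{Introduction}

We consider a client which travels through a service area and keeps accessing a resource, of which a provider runs several identical copies.
An access costs the distance to the nearest copy.
Copies can be relocated, but this is expensive and slow, and the route of the client is not known in advance.
The obvious remedy for the provider is to run more copies.
We ask how much this achieves.

Feldkord, Knollmann, Malatyali and Meyer auf der Heide~\cite{FKMM} model the scenario as the $k$-Mobile Server Problem.
Each copy, called a server, may move a distance of $m_s$ per time step and pays $D$ per unit of distance.
They show that a ratio independent of the input length requires two concessions to the online algorithm.
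Its servers get the \emph{augmented speed} $(1+\delta)m_s$, and the input has \emph{locality of requests}, meaning that consecutive requests are at most $m_c$ apart.
When the requests can outrun the servers, their competitive ratio is polynomial in the number of servers.
They ask whether a randomized algorithm can make it polylogarithmic.

We study this question after two further concessions.
The online algorithm has $k$ servers while the optimum has only $h\le k$.
Moreover, the service area is bounded, so that the algorithm can distribute its servers in advance and charge this to the additive constant.
The ratio turns out to remain polynomial in $h$, with an exponent that depends on the dimension.

\subsection{Related Work}

The Mobile Server Problem of Feldkord and Meyer auf der Heide~\cite{FM} adds a speed limit to the Page Migration Problem of Black and Sleator~\cite{BS}.
The work closest to ours is its extension to several servers in~\cite{FKMM}, which treats the case $k=h$.
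The algorithm given there simulates a $c$-competitive $k$-Page Migration algorithm.
Its ratio is $O(c/\varepsilon)$ if $m_c\le(1-\varepsilon)m_s$, and $O(k^2c\cdot m_c/m_s)$ for fixed $\delta$ if $m_c\ge(1+\delta)m_s$.
The lower bounds are $\Omega(k)$ for deterministic and $\Omega(m_c/m_s)$ for randomized algorithms.
For the latter, the optimum sends servers ahead to points at which the requests will later pause.
Our instance on the line builds on this idea.

For the $k$-Server Problem, Manasse et al.~\cite{MMS} proved a deterministic lower bound of $k$.
The Work Function Algorithm is $(2k-1)$-competitive~\cite{KP}, and $k$-competitive by a recent preprint~\cite{CKZ}.
Randomized algorithms have ratio $\Omega(\log^2k)$ in some metric spaces~\cite{BCR}, and a preprint by OpenAI~\cite{OAI} attains $O(\log^2k)$ in all of them.
Bartal et al.~\cite{BCI} turn a $k$-Server algorithm into a randomized $k$-Page Migration algorithm at the loss of a constant factor.
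Hence our polynomial lower bounds are caused by the speed limit.

Comparing $k$ online with $h$ offline servers goes back to Sleator and Tarjan~\cite{ST}, who obtained the tight deterministic ratio $k/(k-h+1)$ for paging.
For other metrics see Bansal et al.~\cite{BEJK} and Coester et al.~\cite{CKL}.
Bienkowski et al.~\cite{BBCJ} proved a deterministic lower bound of $\Omega(\log\log h)$ for arbitrarily large $k$.
We know of no published bounds for extra servers under a speed limit.

Our instance in higher dimensions evades many slower pursuers on many scales at once.
Strategies of this kind appear in the work on fast robbers by Balister et al.~\cite{BBNS} and Gillott~\cite{Gil}.
A robber reacts to the cops and only has to avoid capture.
Our requests are oblivious, have to keep their distance on average, and must follow a route short enough for the optimum to cover.
Making a path unpredictable by random variables indexed by a tree is an idea used by Benjamini et al.~\cite{BPP}.

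\subsection{Our Results \& Outline of the Paper}

Let the requests lie in a $d$-dimensional cube of side $2\Delta m_s$.
We write $\rho=m_c/m_s$, $Q=h\rho$ and $\Lambda=\log\Delta$, and express the bounds through the function
\begin{equation}\label{eq:F}
F(q)=\min\left\{q,\ \ q^{\frac d{d+1}}\Lambda^{\frac1{d+1}}+q\Big(\frac{\Lambda}{k-h+1}\Big)^{\frac1d}\right\}.
\end{equation}
Table~\ref{tab} lists them.
For polynomial $\Delta$, they say that the first $Q^{d/(d+1)}$ extra servers reduce the ratio from about $Q$ to about $Q^{d/(d+1)}$, and that further servers gain at most polylogarithmic factors.
For example, let $\rho=\log^2h$, let $k$ be anywhere between $2h$ and a polynomial in $h$, and let $D$ be constant.
In a cube of sufficiently large polynomial size, the ratio is then $h^{1/2+o(1)}$ on the line and $h^{2/3+o(1)}$ in the plane.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
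\begin{tabular}{|l|c|c|}
\hline
 & Lower bound & Upper bound\\
\hline
$d=1$, \ $1+\delta+\varepsilon\le\rho\le h$ & $\Omega(F(Q))$ & $O(F(Q)\log^2h)$\\
\quad and also $\min\{k-h,\Lambda\}\ge\log^2h$ & $\Omega(F(Q))$ & $O(F(Q))$\\
\hline
$d\ge2$, \ $\log^2h\le\rho\le h^d$ & $\Omega(F(Q)/\log^3h)$ & $O(F(Q)\log^2h)$\\
$d\ge2$, \ $\rho_0\le\rho\le h^d$ & $\Omega\big(F(Q)/(Q^{\gamma/\sqrt\rho}\log^3h)\big)$ & $O(F(Q)\log^2h)$\\
\hline
\end{tabular}
\caption{The randomized competitive ratio for fixed $d,\delta,\varepsilon$, large $h$, $k>h$ and $\Delta\ge(kD\rho)^{12}$.
The constants $\rho_0$ and $\gamma$ depend only on $d$.
The upper bounds use the algorithm of~\cite{OAI}.}
\label{tab}
\end{table}

The exponent arises as follows.
Suppose the client occasionally makes a fast run of length $L$, with pauses along the way.
The optimum lines the route with its servers and pays about $L^2/Q$.
An online algorithm with $j$ servers nearby has to cover a $d$-dimensional ball and pays about $L^2/j^{1/d}$.
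To have $j$ servers nearby, it must carry them along while the client travels slowly, which costs $j$ times the optimum.
The two losses balance at $j=Q^{d/(d+1)}$.
The main difficulty for $d\ge2$ is that the online servers watch the run and have time to move much farther than their spacing.
The route must keep them from gathering on it while being barely longer than a straight line.

Section~\ref{sec:model} fixes the model.
The lower bounds are the subject of Section~\ref{sec:lower}, and Section~\ref{sec:alg} gives the algorithm that nearly matches them.
Section~\ref{sec:open} lists the remaining gaps.
Proofs omitted from the main text are in the appendix.

\section{Model \& Notation}\label{sec:model}

We measure lengths in units of $m_s$.
We write $|x|$ for the Euclidean norm, $B(y)$ for the closed ball of radius $y$ around the origin, and $e_1$ for the first unit vector.
Logarithms are binary.

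The input is a finite sequence of requests $r_1,r_2,\ldots$ in the cube $[-\Delta,\Delta]^d$, where $\Delta\ge2$.
It satisfies $|r_t-r_{t-1}|\le\rho$ for all $t\ge1$, where $\rho\ge1$ and $r_0=0$.
All servers start at the origin.
In step $t$, the online algorithm learns $r_t$ and moves each of its $k$ servers by at most $1+\delta$, where $\delta\in(0,1]$.
It pays $D\ge1$ times the total distance moved, plus the distance from $r_t$ to the nearest server after the move.
The offline optimum pays in the same way, but has $h$ servers, $2\le h\le k$, each moving at most $1$ per step.
Servers may leave the cube.
This is no advantage, as projecting them back increases neither speeds nor costs.

The total costs are $C_{Alg}$ and $C_{Opt}$.
An algorithm is $c$-competitive if $\E[C_{Alg}]\le c\cdot C_{Opt}+\beta$ for every input fixed in advance.
Both the algorithm and $\beta$ may depend on all parameters, including $\Delta$.
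As usual, algorithms are measurable functions of the input and their random bits.

Hidden constants and the meaning of ``sufficiently large'' may depend on $d$ and on the constant $\varepsilon$ of Theorem~\ref{th:line}.
They depend on $\delta$ only where $\delta$ is said to be fixed.
Recall that $Q=h\rho$ and $\Lambda=\log\Delta$.
The function in~\eqref{eq:F} satisfies $F(\alpha q)\ge\alpha F(q)$ for $0<\alpha\le1$.

\section{Lower Bounds}\label{sec:lower}

On the line, it suffices that the requests are slightly faster than the online servers.

\begin{theorem}\label{th:line}
Let $d=1$, fix $\varepsilon\in(0,1]$, and let $h$ be sufficiently large.
If $k\ge h$, $1+\delta+\varepsilon\le\rho\le h$ and $\Delta\ge(kD\rho)^{12}$, then every randomized online algorithm has a competitive ratio of
\[
\Omega(F(Q))=\Omega\left(\min\left\{Q,\ \sqrt{Q\Lambda}+\frac{Q\Lambda}{k-h+1}\right\}\right).
\]
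\end{theorem}

An instance on the line is also an instance in every higher dimension and for every larger $\rho$.
So for $\Delta\ge(kD\rho)^{12}$ the ratio is $\Omega(\sqrt h)$ whenever $\rho\ge1+\delta+\varepsilon$, which answers the question of~\cite{FKMM} in the negative.
The theorem also explains why we bound the region: as $\Delta\to\infty$ it gives $\Omega(Q)$ for every finite $k$, just as for $k=h$.

In higher dimensions the exponent is larger.

\begin{theorem}\label{th:space}
For every $d\ge2$ there are constants $\rho_0$ and $\gamma$ such that the following holds for sufficiently large $h$.
If $k\ge h$, $\rho_0\le\rho\le h^d$ and $\Delta\ge(kD\rho)^{12}$, then every randomized online algorithm has a competitive ratio of
\[
\Omega\left(\frac{F(Q)}{Q^{\gamma/\sqrt\rho}\,\log^3h}\right).
\]
For $\rho\ge\log^2h$, this is $\Omega(F(Q)/\log^3h)$.
\end{theorem}

Both proofs have two parts.
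We first construct request sequences which are expensive for an algorithm that has few servers at a certain distance from the client.
We then show that no algorithm can afford to keep many servers at all distances.

\subsection{Sprints}

Let $\kappa=100/\varepsilon$ if $d=1$, and $\kappa=10$ if $d\ge2$.
The \emph{shell of scale $L$} around a point $p$ is $\{x: L\le|x-p|<\kappa L\}$.

\begin{definition}
A \emph{$(j,L)$-sprint of gap $\Gamma$} is a random finite sequence of requests which leads from the origin back to the origin in steps of length at most $\rho$, stays in $B(\kappa L)$, and has the following properties for some number $A\ge L^2/Q$, called its \emph{price}.
\begin{enumerate}
\item For every outcome, there are $h-1$ points in $B(\kappa L)$ such that servers resting on them serve the sequence at cost at most $A$.
\item Every deterministic online algorithm which begins with at most $j$ servers in the shell of scale $L$ around the origin has expected cost at least $\Gamma A$, however many servers it has elsewhere.
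\end{enumerate}
\end{definition}

On the line, the client runs in one direction and pauses at $\Theta(j)$ equally spaced stops.
The pauses are so short that each online server can be present at only a constant number of them.

\begin{lemma}\label{le:line}
Let $d=1$ and $1+\delta+\varepsilon\le\rho\le h$.
There is a number $q\le Q$ with $q=\Omega(Q)$ such that a $(j,L)$-sprint of gap $q/j$ exists for all integers $1\le j\le\sqrt q$ and all $L\ge Q^2$.
\end{lemma}

For $d\ge2$, the stops are the leaves of a randomly embedded binary tree, and the client walks around the tree.
The bound on the edge lengths shrinks by a factor slightly larger than $2$ from level to level, which keeps the route short.
A server learns where a subtree lies as soon as the client heads for it.
However, the client finishes the subtree before the server can cross more than a small fraction of it.
We show that moving then improves the chance of being near a given leaf by a factor of only $1+O(1/\sqrt\rho+1/\log Q)$ per level, compared with the volume bound for a resting server.

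\begin{lemma}\label{le:tree}
For every $d\ge2$ there are constants $\rho_0$ and $\gamma\le\sqrt{\rho_0}/2$ such that the following holds for sufficiently large $h$ and $\rho_0\le\rho\le h^d$.
There is a number $q\le Q$ with $q=\Omega(Q^{1-\gamma/\sqrt\rho}/\log^3h)$ such that a $(j,L)$-sprint of gap $q/j^{1/d}$ exists for all integers $1\le j\le q^{d/(d+1)}$ and all $L\ge Q^2$.
\end{lemma}

The two lemmas are proved in Appendix~\ref{app:lower}.

\subsection{Hiding a Sprint}

In this subsection $h$ is sufficiently large and $\Delta\ge(kD\rho)^{12}$.
Put
\[
m=\lfloor\tfrac16\log_\kappa\Delta\rfloor=\Theta(\Lambda),\qquad
L_i=\kappa^{i-1}\Delta^{2/3}\quad(1\le i\le m),\qquad
R=\lceil\Delta^{5/6}\rceil.
\]
The shells of scales $L_1,\ldots,L_m$ around a point are disjoint and lie within distance $R$ of it.
Since $\Delta^{1/12}\ge kD\rho\ge h$, we have
\begin{equation}\label{eq:room}
L_1\ge\max\{Q^2,2h+2\},\qquad 16kR\le\Delta/3,\qquad 2hDQ\le\Delta^{1/3}.
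\end{equation}
Fix $j$ and $\Gamma$, and assume that for each $i$ we have a $(j,L_i)$-sprint of gap $\Gamma$.
Let $A_i$ be its price, and put $p_i=D\Delta/(mA_i)$.
From $A_i\ge\Delta^{4/3}/Q$ and~\eqref{eq:room} we get
\begin{equation}\label{eq:prob}
\sum_ip_i\le\frac1{2h},\qquad\sum_ip_iA_i=D\Delta.
\end{equation}

The input consists of independent \emph{phases}.
A phase is built from a fixed \emph{base sequence}, which begins and ends with $\lceil\Delta\rceil$ requests at the origin and in which some steps are designated as \emph{checkpoints}.
We choose a checkpoint uniformly at random.
Independently, with probability $p_i$, we insert the sprint of scale $L_i$ directly after the checkpoint, translated so that it starts at the current request.
With the remaining probability, which is at least $1/2$, nothing is inserted.

Our offline solutions begin and end each phase with all servers at the origin.
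It then suffices to compare their expected cost in one phase with that of a deterministic online algorithm starting from an arbitrary configuration.
This is Yao's principle~\cite{Yao}: condition on the random bits and the earlier phases, and use so many phases that $\beta$ becomes negligible.

Run such a deterministic algorithm on the base sequence.
Call a pair of a checkpoint and an index $i$ \emph{exposed} if, after the checkpoint, at most $j$ servers lie in the shell of scale $L_i$ around the request.
The algorithm reaches the same configuration if a sprint is inserted there.
Since $p_i\cdot\Gamma A_i=\Gamma D\Delta/m$ for every $i$, we obtain
\begin{equation}\label{eq:exposed}
\E[\text{online cost of the phase}]\ \ge\ \Gamma D\Delta\cdot(\text{fraction of exposed pairs}).
\end{equation}

The first base sequence makes it expensive to keep servers near the client.

\begin{lemma}\label{le:walk}
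Every randomized online algorithm has a competitive ratio of $\Omega(\min\{\Gamma,jm\})$.
\end{lemma}

\begin{proof}
Let $X=\lfloor\Delta/2\rfloor\ge\Delta/3$.
Between its initial and final requests at the origin, the base sequence visits $e_1,2e_1,\ldots,Xe_1$ and then returns in unit steps.
The $X$ steps of the outward walk are the checkpoints.
All requests lie in $B(X+R)\subseteq B(\Delta)$.

One offline server follows the base sequence, at cost at most $D\Delta$.
If there is a sprint, the other $h-1$ servers go to their resting points during the initial requests and return during the final ones, at cost at most $2hD\Delta$.
By~\eqref{eq:prob}, the expected offline cost including the sprint is at most $3D\Delta$.

Let $Y$ be the total distance moved by the online servers on the base sequence.
If $Y\ge jmX/8$, the expected online cost is at least $DjmX/16$ and we are done.

Otherwise, consider a server which moves a total distance of $y$ and is within distance $R$ of the request at $N$ checkpoints.
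Select the first of these and every $4R$-th one after it.
Between two selected checkpoints the request advances by at least $4R$, so the server moves at least $2R$.
Hence $y\ge2R(N/(4R)-1)$, that is, $N\le2y+4R$.
By~\eqref{eq:room}, the sum of $N$ over all servers is at most
\[
2Y+4kR\le jmX/4+X/4\le jmX/2.
\]
As the shells are disjoint, at most $mX/2$ of the $mX$ pairs are not exposed.
By~\eqref{eq:exposed}, the expected online cost is at least $\Gamma D\Delta/2$.
\end{proof}

The second base sequence ties up $h$ online servers in a small cluster, leaving only $k-h$ for the shells.

\begin{lemma}\label{le:cluster}
If $k-h\le jm/2$, then every randomized online algorithm has a competitive ratio of $\Omega(\Gamma)$.
\end{lemma}

\begin{proof}
Let $x_i=(i/h)e_1$ for $0\le i<h$.
A \emph{round} requests $x_1,\ldots,x_{h-1},x_0$ in this order.
Between its initial and final requests at the origin, the base sequence has $W=\lceil h\Gamma D\Delta\rceil$ rounds.
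The checkpoints are the $W$ steps directly preceding a round.

The offline servers occupy the points $x_i$ in the first step and return to the origin in the last step, at cost at most $2hD\le D\Delta$.
If there is a sprint, all servers except the one at the origin leave for their resting points $R+1$ steps before it, and are back $R+1$ steps after it.
Each base request in the meantime costs at most $1$.
The excursion therefore costs at most $2(R+1)((h-1)D+1)\le2hD\Delta$.
By~\eqref{eq:prob}, the expected offline cost is again at most $3D\Delta$.

Call a checkpoint \emph{weak} if, on the base sequence, fewer than $h$ online servers are at distance less than $L_1$ from the origin after it.
Since $L_1\ge2h+2$, the other servers keep a distance of at least $1$ from all requests of the next round.
So in this round either some request costs at least $1$, or two requests are served by the same server.
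In both cases the round costs at least $1/h$.

If at least half of the checkpoints are weak, the expected online cost is at least $W/(4h)\ge\Gamma D\Delta/4$.
Otherwise, at half of the checkpoints or more, the shells contain at most $k-h\le jm/2$ servers altogether.
Then at least a quarter of all pairs are exposed, and~\eqref{eq:exposed} gives the same bound.
\end{proof}

It remains to choose $j$.

\begin{proposition}\label{pr:reduction}
Let $h$ be sufficiently large, $\Delta\ge(kD\rho)^{12}$ and $q\ge1$.
Suppose that a $(j,L)$-sprint of gap $q/j^{1/d}$ exists for all integers $1\le j\le q^{d/(d+1)}$ and all $L\ge Q^2$.
Then every randomized online algorithm has a competitive ratio of $\Omega(F(q))$.
\end{proposition}

\begin{proof}
Let $j_1=\max\{1,\lfloor(q/m)^{d/(d+1)}\rfloor\}$.
Then $j_1\le q^{d/(d+1)}$ and $j_1m\ge q/(4j_1^{1/d})$.
So Lemma~\ref{le:walk} gives a ratio of $\Omega(q/j_1^{1/d})$, and
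\[
q/j_1^{1/d}\ge\min\big\{q,\ q^{d/(d+1)}m^{1/(d+1)}\big\}.
\]
Let $j_2=\lceil2(k-h+1)/m\rceil$.
The ratio is also $\Omega(q/j_2^{1/d})$, by Lemma~\ref{le:cluster} if $j_2\le j_1$ and by the previous bound otherwise.
Here
\[
q/j_2^{1/d}\ge\min\Big\{q,\ q\Big(\frac m{4(k-h+1)}\Big)^{1/d}\Big\}.
\]
Since $m=\Theta(\Lambda)$, the larger of the two bounds is $\Omega(F(q))$.
\end{proof}

For sufficiently large $h$, the numbers $q$ of Lemmas~\ref{le:line} and~\ref{le:tree} lie in $[1,Q]$.
Theorems~\ref{th:line} and~\ref{th:space} now follow from Proposition~\ref{pr:reduction} and $F(q)\ge(q/Q)F(Q)$.
For the last sentence of Theorem~\ref{th:space}, note that $Q\le h^{d+1}$, so $Q^{\gamma/\sqrt\rho}=O(1)$ when $\rho\ge\log^2h$.

\section{An Algorithm with Extra Servers}\label{sec:alg}

In this section $k>h$, and $\rho\ge1$ and $\Delta\ge2$ are arbitrary.
We let $h$ servers chase the servers of a simulated $h$-Server algorithm.
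Feldkord et al.~\cite{FKMM} show that such chasing alone need not be competitive, because requests can be expensive while the chasing servers are late.
We cover these steps with $s$ extra servers that travel in a rigid formation, where $1\le s\le k-h$ is an integer parameter.

Let $Z=32DQ$.
The formation is an exponential grid, as used for coresets by Har-Peled and Mazumdar~\cite{HM}.

\begin{lemma}\label{le:net}
There is a set $S\subset\mathbb R^d$ of at most $s$ points such that
\begin{enumerate}
\item $\dist(x,S)=O(Zs^{-1/d})$ whenever $|x|\le Z$, and
\item $\dist(x,S)=O\big(\min\{1,(\Lambda/s)^{1/d}\}\cdot\max\{Z,|x|\}\big)$ whenever $|x|\le2\sqrt d\,\Delta$.
\end{enumerate}
\end{lemma}

\noindent
Let $\K$ be a $c(\K)$-competitive $h$-Server algorithm on the cube, possibly randomized, with servers $c_1,\ldots,c_h$ starting at the origin.
In step $t$, the algorithm \emph{Escorted Mobile Servers (EMS)} does the following.
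\begin{enumerate}
\item With probability $1/D$, independently of everything else, it passes $r_t$ to $\K$.
Then each of $h$ \emph{core servers} $a_i$ moves towards $c_i$ by $\min\{1,|a_i-c_i|\}$.
\item It updates a virtual point $g$, the \emph{anchor}, which starts at the origin.
If the anchor is not on a trip and $|g-r_t|\ge Z$, it begins a \emph{trip} with the fixed target $r_t$.
In every step of a trip, including the first, it moves straight towards the target by $1+\delta/2$, or less if this reaches the target.
The trip ends on arrival.
Outside of trips the anchor rests.
Let $g_t$ be its position after step $t$.
\item For each $x\in S$, an \emph{escort server} moves to $g_t+x_t$, where $x_t$ runs from $x_0=0$ straight to $x$ at speed $\delta/2$ and then stays there.
\end{enumerate}
No server exceeds the speed $1+\delta$.
After a number of steps that does not depend on the input, the escorts occupy $g_t+S$.
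The lemmas of this section are proved in Appendix~\ref{app:alg}.

\paragraph{The Core Servers}
Let $P$ be the total distance moved by the servers of $\K$.
Let $V$ be the sum, over all steps, of the distance from the request to the nearest $c_i$ at the end of the step.
A step is \emph{late} if $a_i\ne c_i$ for some $i$ at its end.
The first part of the next lemma is the sampling argument of Bartal et al.~\cite{BCI}.

\begin{lemma}\label{le:core}
We have $\E[V]\le D\cdot\E[P]\le2c(\K)\cdot C_{Opt}+\beta'$, where $\beta'$ does not depend on the input.
The core servers move a total distance of at most $P$, and there are at most $P$ late steps.
\end{lemma}

\paragraph{The Anchor}
We need two lower bounds on the cost of the optimum.
The first says that it pays for every large displacement of the requests.
It adapts the counting of unoccupied segments in~\cite{FKMM}.

\begin{lemma}\label{le:far}
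If $t<t'$ and $|r_{t'}-r_t|\ge Z$, then the optimum pays at least $D|r_{t'}-r_t|/8$ in the steps $t+1,\ldots,t'$.
\end{lemma}

The second says that it pays quadratically when the requests outrun its servers.

\begin{lemma}\label{le:outrun}
Let $t<t'$, and let $C$ be the serving cost of the optimum in the steps $t+1,\ldots,t'$.
Then $|r_{t'}-r_t|\le t'-t+8Q+8\sqrt{QC}$.
\end{lemma}

As the anchor is faster than the offline servers, the lengths of consecutive long trips shrink geometrically unless the optimum pays.
This leads to the following bounds.

\begin{lemma}\label{le:anchor}
The anchor moves a total distance of at most $8C_{Opt}/D$.
The sum of $\max\{Z,|g_t-r_t|\}$ over all steps $t$ belonging to trips is $O(Q/\delta^2)\cdot C_{Opt}$.
\end{lemma}

\paragraph{Algorithm Analysis}
The anchor and the core servers stay in the cube.
Hence the cost of unfolding the formation, and the serving cost until it is complete, are bounded independently of the input.
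By Lemmas~\ref{le:core} and~\ref{le:anchor}, the remaining movement cost is at most $DP+8s\cdot C_{Opt}$.
For the remaining serving cost, we distinguish three kinds of steps.
\begin{enumerate}
\item Steps which are not late cost at most $V$ in total.
\item In a late step outside of trips, $|g_t-r_t|<Z$.
By Lemmas~\ref{le:net} and~\ref{le:core}, these steps cost $O(Zs^{-1/d})\cdot P=O(Qs^{-1/d})\cdot DP$ in total.
\item By Lemmas~\ref{le:net} and~\ref{le:anchor}, the steps belonging to trips cost $O(\min\{1,(\Lambda/s)^{1/d}\}\cdot Q/\delta^2)\cdot C_{Opt}$ in total.
\end{enumerate}
Taking expectations and applying Lemma~\ref{le:core} proves the following theorem.

\begin{theorem}\label{th:alg}
For every integer $1\le s\le k-h$, the algorithm EMS has a competitive ratio of
\[
O\left(c(\K)+s+\frac{Q\cdot c(\K)}{s^{1/d}}+\frac Q{\delta^2}\cdot\min\Big\{1,\Big(\frac\Lambda s\Big)^{1/d}\Big\}\right).
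\]
\end{theorem}

The main theorem of the preprint~\cite{OAI} states the following.
There is an absolute constant $C$ such that, for every $h\ge2$, every metric space with more than $h$ points and every initial configuration, some randomized online $h$-Server algorithm has expected cost at most $C\log^2(h+1)$ times the optimum, plus a constant independent of the input, on every finite request sequence.
We take this algorithm as $\K$.

\begin{corollary}
For fixed $d$ and $\delta$ and all $k>h$, there is a randomized $O(F(Q)\log^2h)$-competitive algorithm.
If $\min\{k-h,\Lambda\}\ge\log^{2d}h$, it is $O(F(Q))$-competitive.
\end{corollary}

\begin{proof}
Let $s^*=\min\{Q,Q^{d/(d+1)}\Lambda^{1/(d+1)}\}$, so that $\sqrt h\le s^*\le F(Q)$.
Choose $s=\min\{k-h,\lceil s^*\rceil\}$ and put $\eta=\min\{1,(\Lambda/s)^{1/d}\}$.
We have $Q\eta\le2F(Q)$: this follows from~\eqref{eq:F} if $s=k-h$, and from $Q\eta\le s^*$ if $s\ge s^*$.
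Since $s^{-1/d}\le\eta$, Theorem~\ref{th:alg} gives the first claim.
Under the additional assumption, both $s$ and $\Lambda$ are $\Omega(\log^{2d}h)$, and so $c(\K)s^{-1/d}=O(\eta)$.
Together with $c(\K)=O(\sqrt h)$, this gives the second claim.
\end{proof}

The analysis also shows that the lower bounds need a cube of size polynomial in $k$.
If there are enough extra servers to park one on each of the $O(\Delta^d)$ integer points of the cube, then a late step costs $O(1)$ and the ratio drops to $O(c(\K))$.

\section{Open Problems}\label{sec:open}

For $d\ge2$ and constant $\rho$, our bounds leave a polynomial gap.
With $2h$ servers in a cube of sufficiently large polynomial size, the exponent of $h$ is at most $d/(d+1)$ and at least $d/(d+1)-O(1/\sqrt\rho)$.
For $\rho$ only slightly larger than $1+\delta$, our lower bound on the exponent is $1/2$.
Online servers may really profit from moving towards the route, in which case the exponent would depend on $\rho$.
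We have also not determined the ratio for $\rho>h^d$, where the optimum no longer has a server for every stop of the sprints we would need.

The dependence on $\delta$ and the exponent $12$ in the size of the cube have not been optimized.
Finally, EMS uses randomness only in its first step.
It would be interesting to know whether deterministic algorithms achieve the same trade-off.

\appendix

\section{Details of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{le:line}}

Let $\theta=\varepsilon/6$ and $q=\alpha Q$, where $0<\alpha\le(\theta/28)^2$ is a constant chosen at the end.
Given $j$ and $L$, put
\[
n=\lceil6j/\theta\rceil,\qquad \ell=\frac{2L}{\theta n},\qquad w=\lceil\varepsilon\ell/24\rceil.
\]
Since $Q\le h^2$, we have $j\le\theta h/28$ and hence $n\le7j/\theta\le h/4$.
With $L\ge Q$, this gives $\ell\ge48\rho/\varepsilon$.

\paragraph{The sprint.}
For $i=1,\ldots,2n$, the request moves from $(i-1)\ell$ to the \emph{stop} $i\ell$ in $\lceil\ell/\rho\rceil$ equal steps, and pauses there for $w$ further steps.
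Afterwards it returns to the origin in $2n\lceil\ell/\rho\rceil$ equal steps.
It stays within distance $2n\ell=4L/\theta<\kappa L$ of the origin.

\paragraph{Offline cost.}
Put one server on each of the $2n\le h/2$ stops.
At least $h/2-1$ of the $h-1$ servers remain, and we spread them evenly over $[0,2n\ell]$.
The pauses are free.
There are $4n\lceil\ell/\rho\rceil=O(L/\rho)$ other steps, each of cost $O(L/h)$.
So we can take as the price $A$ a sufficiently large constant multiple of $L^2/Q$.

\paragraph{Online cost.}
Reaching a stop and pausing there takes $T=\lceil\ell/\rho\rceil+w$ steps.
We have $(1+\delta)/\rho\le1-\varepsilon/3$ and $4\le\varepsilon\ell/12$.
So in $T$ steps an online server moves at most
\[
(1+\delta)T\le(1-\varepsilon/3)\ell+\varepsilon\ell/12+4\le(1-\theta)\ell.
\]
A server \emph{attends} stop $i$ if it is within distance $\ell$ of $i\ell$ at the end of some step of the pause there.
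Such a step lies in the interval $((i-1)T,iT]$.

If a server attends two stops $i<i'$, then $(i'-i-2)\ell\le(i'-i+1)(1-\theta)\ell$, that is, $i'-i+1\le3/\theta$.
Hence each server attends at most $3/\theta$ stops.

Suppose a server attends a stop $i>n$.
Since $\theta n\ge6$, its initial distance from the origin is at least
\[
(i-1)\ell-i(1-\theta)\ell=(\theta i-1)\ell\ge\theta n\ell/2=L.
\]
This distance is also at most $(i+1)\ell+i\ell\le5n\ell<\kappa L$.
So the server is one of the at most $j$ servers starting in the shell.

It follows that at least $n-3j/\theta\ge n/2$ stops are not attended.
Each of them costs at least $w\ell$, for a total of at least $\varepsilon n\ell^2/48=\Omega(L^2/j)$.
This is at least $(q/j)A$ if $\alpha$ is small enough.
\qed

\subsection{Proof of Lemma~\ref{le:tree}}

\paragraph{Parameters.}
Let $M=\min\{\sqrt\rho,\log Q\}$.
By taking $\rho_0$ and $h$ large, we may assume $M\ge200$.
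Put
\[
\lambda=2\Big(1+\frac1M\Big)\le3,\qquad\nu=\frac2{1+60/M}\in\Big[\frac32,2\Big].
\]
For an integer $1\le j\le Q$, let $H$ be the least integer with $\nu^H\ge4j^{1/d}$.
Then $H=O(\log Q)$.
So there is an absolute constant $\gamma_0$ such that $G=Q^{\gamma_0/M}$ satisfies $(1+60/M)^H\le G$ for all such $j$.
Consequently
\begin{equation}\label{eq:H}
2^H\le8j^{1/d}G,\qquad\lambda^H\le2^HG.
\end{equation}
We define
\[
q=\frac{\alpha Q}{M^3G^{d+1}},
\]
where $0<\alpha\le16^{-(d+1)}$ is a constant chosen at the end.
We have $G\le2^{\gamma_0}Q^{\gamma_0/\sqrt\rho}$ and $Q\le h^{d+1}$.
Hence $q=\Omega(Q^{1-\gamma/\sqrt\rho}/\log^3h)$ for $\gamma=(d+1)\gamma_0$.
We take $\rho_0\ge4\gamma^2$.

Now fix $1\le j\le q^{d/(d+1)}$ and $L\ge Q^2$.
Then $j^{1/d}\le q^{1/(d+1)}\le h/(16G)$, so $2^H\le h/2$ by~\eqref{eq:H}.
Let $\ell_i=\lambda^{i-H}L$ for $0\le i\le H$.
These lengths satisfy $\ell_0\ge L/4^H\ge L/h^2\ge\rho\ge M^2$, and
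\begin{equation}\label{eq:sum}
\sum_{i'=0}^i2^{i-i'}\ell_{i'}\le\ell_i\sum_{n\ge0}(2/\lambda)^n=(M+1)\ell_i.
\end{equation}

\paragraph{The sprint.}
Take a complete binary tree whose leaves have height $0$ and whose root has height $H$.
Each node $u$ of height $i$ receives an independent \emph{offset} $\xi_u$, uniform in $B(\ell_i)$.
Its position $p_u$ is the position of its parent plus $\xi_u$.
For the root, the point $b=5Le_1$ plays the role of the parent's position.

The \emph{tour} of a node $u$ of height $i$ is defined recursively.
The request moves from the parent's position to $p_u$ in exactly $\lceil\ell_i/\rho\rceil$ equal steps.
If $u$ is a leaf, it pauses there for $w=\lceil\ell_0/M\rceil$ further steps.
Otherwise it makes the tours of the two children of $u$, in a fixed order.
Then it returns to the parent's position in $\lceil\ell_i/\rho\rceil$ equal steps.

The sprint moves from the origin to $b$ in $\lceil5L/\rho\rceil$ equal steps, makes the tour of the root, and returns in the same way.
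Its timetable does not depend on the offsets.
Since $\sum_i\ell_i\le2L$, all nodes satisfy $3L\le|p_u|\le7L$, and the sprint stays in $B(\kappa L)$.

By~\eqref{eq:sum}, a tour of height $i$ has at most $4(M+1)\ell_i/\rho\le8\ell_i/M$ steps outside of pauses.
Its pauses take $2^iw\le2\ell_i/M$ steps.
As $1+\delta\le2$,
\begin{equation}\label{eq:reach}
\text{an online server moves at most $20\ell_i/M$ during a tour of height $i$.}
\end{equation}

\paragraph{Offline cost.}
By~\eqref{eq:sum}, the route is a closed curve of length $O(ML)$.
Put one server on each of the $2^H\le h/2$ leaves, and spread the remaining ones, at least $h/2-1$, evenly along the curve.
The pauses are free.
There are $O(ML/\rho)$ other steps, each of cost $O(ML/h)$.
So we can take as the price $A$ a sufficiently large constant multiple of $M^2L^2/Q$.

\paragraph{The chance of attending a leaf.}
Fix a deterministic online algorithm.
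A server \emph{attends} a leaf $z$ if it is within distance $\ell_0$ of $p_z$ at the end of some step of the pause at $z$.
We claim that every server attends every leaf with probability at most $1/(2j)$.

Fix a server and a leaf $z$.
Let $u_0=z,u_1,\ldots,u_H$ be the path to the root, and write $\xi_i=\xi_{u_i}$.
Condition on the offsets of all other nodes.
Let $a_i$ be the position of the server just before the tour of $u_i$, and let $x_i$ be $a_i$ minus the position of the parent of $u_i$.
The requests preceding this tour do not depend on $\xi_0,\ldots,\xi_i$.
Therefore $x_i$ is a function of $\xi_{i+1},\ldots,\xi_H$.
For $i\ge1$, by~\eqref{eq:reach},
\begin{equation}\label{eq:rec}
x_{i-1}=x_i-\xi_i+(a_{i-1}-a_i),\qquad|a_{i-1}-a_i|\le20\ell_i/M\le60\ell_{i-1}/M.
\end{equation}

Let $\phi_i$ be the density of $\xi_i$, that is, the indicator of $B(\ell_i)$ divided by the volume of $B(\ell_i)$.
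Let $\psi_i$ be the indicator of $B((1+60/M)\ell_i)$ divided by the same volume.
Then
\begin{equation}\label{eq:psi}
\int\psi_i=(1+60/M)^d,\qquad\phi_i(x+y)\le\psi_i(x)\quad\text{for all $x$ and all $|y|\le60\ell_i/M$.}
\end{equation}
Let $f_0$ be the indicator of $B(2\ell_0)$, and define $f_i=\psi_{i-1}*f_{i-1}$ for $i\ge1$, where $*$ denotes convolution.
Let $\pi_i$ be the probability that the server attends $z$, given $\xi_{i+1},\ldots,\xi_H$.
We show by induction that
\begin{equation}\label{eq:ind}
\pi_i\le(\phi_i*f_i)(x_i).
\end{equation}
Note that the right side is the average of $f_i(x_i-\xi_i)$ over $\xi_i$.

If the server attends $z$, then~\eqref{eq:reach} gives $|x_0-\xi_0|=|a_0-p_z|\le\ell_0+20\ell_0/M\le2\ell_0$.
This proves~\eqref{eq:ind} for $i=0$.
For $i\ge1$, the induction hypothesis together with~\eqref{eq:rec} and~\eqref{eq:psi} yields
\[
\pi_{i-1}\le(\phi_{i-1}*f_{i-1})(x_{i-1})\le(\psi_{i-1}*f_{i-1})(x_i-\xi_i)=f_i(x_i-\xi_i).
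\]
This holds for each value of $\xi_i$, so it does not matter that the move $a_{i-1}-a_i$ depends on $\xi_i$.
Averaging over $\xi_i$ proves~\eqref{eq:ind}.

At the root we obtain
\[
\pi_H\le\max_x\phi_H(x)\cdot\int f_H=\Big(\frac{2\ell_0}{\ell_H}\Big)^d\Big(1+\frac{60}M\Big)^{dH}\le\frac{2^d}{\nu^{dH}}\le\frac{2^d}{4^dj}\le\frac1{2j},
\]
which proves the claim.

\paragraph{Online cost.}
The tour of the root ends after at most $6L/\rho+10L/M\le16L/M$ steps.
In this time a server moves at most $L$.
Since $\ell_0\le L$ and $3L\le|p_z|\le7L$, a server which attends a leaf starts at a distance between $L$ and $9L$ from the origin.
So it is one of the at most $j$ servers starting in the shell.

By the claim and a union bound, each leaf is unattended with probability at least $1/2$, and then its pause costs at least $w\ell_0\ge\ell_0^2/M$.
By~\eqref{eq:H}, the expected online cost is at least
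\[
\frac{2^H\ell_0^2}{2M}=\frac{2^HL^2}{2M\lambda^{2H}}\ge\frac{L^2}{2M\cdot2^HG^2}\ge\frac{L^2}{16MG^3j^{1/d}}.
\]
Since $A=\Theta(M^2L^2/Q)$ and $d+1\ge3$, this is at least $(q/j^{1/d})A$ if $\alpha$ is small enough.
\qed

\section{Details of Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{le:net}}

For every radius $y$ and every integer $n\ge1$, a grid provides a set of at most $n$ points which contains the origin and is within distance $O(yn^{-1/d})$ of every point of $B(y)$.
Let $\mu=\lceil\log(2\sqrt d\,\Delta)\rceil=O(\Lambda)$.
Let $S$ be the union of these sets for $(y,n)=(Z,\lceil s/2\rceil)$ and for $(y,n)=(2^iZ,\lceil s/(2\mu)\rceil)$, $1\le i\le\mu$.
The sets share the origin, so
\[
|S|\le1+\frac{s-1}2+\mu\cdot\frac{s-1}{2\mu}=s.
\]
The first set gives property~1.
For property~2, use an index $1\le i\le\mu$ with $|x|\le2^iZ\le2\max\{Z,|x|\}$.
\qed

\subsection{Proof of Lemma~\ref{le:core}}

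Condition on everything before step $t$, and let $y$ be the distance from $r_t$ to the nearest $c_i$ at that moment.
The step contributes at most $y$ to $V$, and in expectation at least $y/D$ to $P$.
Hence $\E[V]\le D\cdot\E[P]$.

The sampled requests can be served in the $h$-Server Problem by copying the moves of the optimum and sending the nearest server to each sampled request and back.
The expected length of this solution is at most $2C_{Opt}/D$.
The sample is independent of the random bits of $\K$, so $D\cdot\E[P]\le2c(\K)\cdot C_{Opt}+\beta'$.

The sum $\sum_i|a_i-c_i|$ is initially $0$.
The moves of $\K$ increase it by at most $P$ in total, and each move of a core server decreases it by the length of the move.
So the core servers move at most $P$.
In a late step one of them moves a distance of $1$, so there are at most $P$ late steps.
\qed

\subsection{Proof of Lemma~\ref{le:far}}

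Let $f(x)=|x-r_t|$, $Y=f(r_{t'})$ and $n=\lfloor Y/(2\rho)\rfloor$.
For $i=1,\ldots,n$, mark the first step $u>t$ with $f(r_u)\ge2i\rho$.
In this step $f(r_u)<(2i+1)\rho$.
So the marked steps are distinct, and their values $f(r_u)$ differ pairwise by more than $\rho$.

If the offline servers move at least $Y/8$ in total in the steps $t+1,\ldots,t'$, we are done.
Otherwise, consider a server which moves a distance of $y$ in these steps.
The values of $f$ at its positions lie in an interval of length $y$.
So it is within distance $D\rho$ of the request in at most $(y+2D\rho)/\rho+1\le y/\rho+3D$ marked steps.
Since $Y\ge32hD\rho$, at least
\[
\frac Y{2\rho}-1-\frac Y{8\rho}-3hD\ge\frac Y{4\rho}
\]
marked steps have no server within distance $D\rho$ of the request.
They cost at least $DY/4$.
\qed

\subsection{Proof of Lemma~\ref{le:outrun}}

For $u\ge t$, let $f_u(x)=|x-r_t|-(u-t)$.
We have to bound $Y=f_{t'}(r_{t'})$.
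Let $n=\lfloor Y/(2\rho)\rfloor$.
If $n<4h$, then $Y<8Q$, so assume $n\ge4h$.

The value $f_u(r_u)$ starts at $0$ and grows by less than $\rho$ per step.
For $i=1,\ldots,n$, mark the first step in which it is at least $2i\rho$.
From one marked step to the next it grows by more than $\rho$.

Let $o_u$ be the position of some offline server after step $u$.
The speed limit makes $f_u(o_u)$ non-increasing in $u$.
Hence $f_u(r_u)-f_u(o_u)$ also grows by more than $\rho$ from one marked step to the next.
Its absolute value is at most $|r_u-o_u|$.
So the server is within distance $n\rho/(8h)$ of the request in at most $n/(4h)+1$ marked steps.

All servers together account for at most $n/4+h\le n/2$ marked steps.
The others give $C\ge n^2\rho/(16h)$, and therefore $Y<2\rho(n+1)\le8\sqrt{QC}+2\rho$.
\qed

\subsection{Proof of Lemma~\ref{le:anchor}}

Let the trips begin in the steps $t_1<\dots<t_N$, and let $t_0=0$.
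We may assume $N\ge1$.
Trip $i$ has length $z_i=|r_{t_i}-r_{t_{i-1}}|\ge Z$.
With $v=1+\delta/2$ and $\tau_i=\lceil z_i/v\rceil$, it occupies the steps $t_i,\ldots,t_i+\tau_i-1$.
Steps after the end of the input are ignored throughout.

Lemma~\ref{le:far}, applied to the pairs $t_{i-1}<t_i$, gives $D\sum_iz_i\le8C_{Opt}$.
This is the first claim.
It also implies
\begin{equation}\label{eq:N}
NZ^2\le Z\sum_iz_i\le256\,Q\cdot C_{Opt}.
\end{equation}

Let $C_i$ be the serving cost of the optimum in the steps $t_i+1,\ldots,t_i+\tau_i$.
These ranges are disjoint.
Put $b_i=2Z+8\sqrt{QC_i}$.
By Lemma~\ref{le:outrun} and $1+8Q\le2Z$,
\begin{equation}\label{eq:trip}
|r_t-r_{t_i}|\le z_i/v+b_i\qquad\text{for }t_i\le t\le t_i+\tau_i.
\end{equation}
We claim that $z_{i+1}\le z_i/v+b_i$ for $1\le i<N$.
If $t_{i+1}=t_i+\tau_i$, this is~\eqref{eq:trip}.
Otherwise the anchor rests in step $t_{i+1}-1$, so $z_{i+1}<Z+\rho\le2Z\le b_i$.
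In the same way, $z_1\le2Z\le b_1$.

View $z=(z_i)$ and $b=(b_i)$ as vectors in $\mathbb R^N$.
The triangle inequality gives $|z|\le|z|/v+2|b|$.
Since $1-1/v\ge\delta/3$, it follows that $|z|\le6|b|/\delta$.
Moreover, by~\eqref{eq:N},
\[
|b|^2\le8NZ^2+128\,Q\sum_iC_i=O(Q)\cdot C_{Opt}.
\]

Trip $i$ has $\tau_i\le2z_i$ steps.
In each of them $|g_t-r_{t_i}|\le z_i$, so~\eqref{eq:trip} gives $\max\{Z,|g_t-r_t|\}\le2z_i+b_i$.
The sum in the second claim is therefore at most
\[
\sum_i2z_i(2z_i+b_i)\le4|z|^2+2|z||b|=O(Q/\delta^2)\cdot C_{Opt}.
\]
\qed

\end{document}
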